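# The Price of Hidden Indices in Finite-Sum Saddle-Point and Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-device learning, a server often cannot tell which client has answered its request. This paper studies the cost of such anonymity for finite-sum optimization, where each oracle call evaluates one of $n$ components at a constant number of points and hides its index. We use the standard assumptions that every component is $L$-smooth and that their average is $\mu$-strongly monotone. Known lower bounds charge only an additive $n^2$ for the missing indices, whereas the available algorithmic technique pays $n^2$ for every full gradient. We show that this repeated payment is necessary. With $\kappa=L/\mu$, the complexity is $\tilde\Theta(n^2+n\kappa)$ for saddle-point problems and variational inequalities, and $\tilde\Theta(n^2+n^{3/2}\sqrt\kappa)$ for minimizing a convex average of possibly nonconvex functions. The leading terms exceed those available with indices by factors of $\sqrt n$ and $n^{3/4}$. The lower bounds on these terms hold for all randomized algorithms, even when every component is stationary at the solution. For such problems we also show that individually monotone components restore the rate $\tilde O(n+\sqrt n\,\kappa)$.

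## 1 Introduction

Variance reduction is a standard tool for objectives that are averages of $n$ components. It applies to saddle-point problems and variational inequalities (Palaniappan and Bach, 2016; Alacaoglu and Malitsky, 2022). It also applies to convex averages of nonconvex functions, which arise in eigenvector computation (Garber et al., 2016; Allen-Zhu, 2018). These methods periodically visit every component once, or keep a record for each of them. In cross-device federated learning, however, clients may have no usable identifiers (Kairouz et al., 2021), and neither operation is directly available.

In this work, we determine how much of the benefit survives when indices are hidden. Formally, we use the oracle of Arjevani et al. (2020), in which each round has three steps: *1)* the algorithm chooses $B$ points; *2)* the oracle draws a component uniformly at random; *3)* the algorithm sees that component's values and gradients at the chosen points, but not its index. Performance is measured by the number of rounds, and we think of $B\ge2$ as a constant.

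The closest works are Arjevani (2017), who proved that $\Omega(n^2)$ calls are needed, and Arjevani et al. (2020), who recover an exact full gradient from $\tilde O(n^2)$ calls. Their estimator effectively replaces $n$ by $n^2$ in the guarantee of a variance-reduced method. This leaves a gap between an additive loss in the lower bound and a multiplicative loss in the upper bound. They exhibit this gap for convex components. The same gap arises for saddle-point problems and sums of nonconvex functions, where the usual assumptions place monotonicity or convexity only on the average.

In this paper, we close the gap for these two classes. Ignoring logarithmic factors, the results are as follows.

| Problem | With indices (known upper bound) | Without indices (tight, this paper) |
|---|---|---|
| Saddle point, variational inequality | $n+\sqrt n\,\kappa$ | $n^2+n\kappa$ |
| Minimization with a convex average | $n+n^{3/4}\sqrt\kappa$ | $n^2+n^{3/2}\sqrt\kappa$ |

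Our main contribution is the lower bound, Theorem 1. It forces an algorithm to solve a long sequence of counting problems, each costing nearly $n^2$ calls. The difficulty is to keep the average convex or convex-concave while preventing the problems already solved from serving as labels for the components. The matching upper bound, Theorem 2, combines known tools. Finally, Theorem 3 gives an algorithm that avoids exact counting when the components are monotone and all vanish at the solution. Thus monotonicity of the individual components, which the indexed rate does not require, changes the complexity when indices are hidden.

**Notation.** We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, $\|\cdot\|$ for the Euclidean norm, and $\Pi_{\mathcal Z}$ for projection onto $\mathcal Z$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $n$, $\kappa$ and $1/\epsilon$, with $B$ fixed.

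## 2 Problem formulation

**Finite-sum problems.** Let $n\ge3$. Let $\mathcal Z$ be a known closed convex set that contains the origin and lies in the ball of radius $R$ around it. Given operators $A_1,\dots,A_n$ with average $A$, the variational inequality asks for $z^*\in\mathcal Z$ such that
$$\langle A(z^*),z-z^*\rangle\ge0\qquad\text{for all }z\in\mathcal Z.$$
The saddle-point problem $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y)$, with $F=\frac1n\sum_if_i$, is the case $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$ and $A_i=(\nabla_xf_i,-\nabla_yf_i)$. Minimization is the case without $y$.

**Assumption 1 (Smooth components).** Every $A_i$ is $L$-Lipschitz.

**Assumption 2 (Strongly monotone average).** For all $z,z'$, we have $\langle A(z)-A(z'),z-z'\rangle\ge\mu\|z-z'\|^2$, where $\mu>0$.

For functions, Assumption 2 says that $F$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. We set $\kappa=L/\mu$.

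**Definition 1.** A problem is *interpolating* if $A_i(z^*)=0$ for every $i$.

**Interaction protocol.** A query consists of points $z_1,\dots,z_B\in\mathcal Z$. The oracle draws a fresh uniform $i\in[n]$ and returns $A_i(z_1),\dots,A_i(z_B)$. For functions it also returns the values $f_i(z_b)$. The algorithm knows $n,L,\mu,R$ and may be randomized and adaptive.

**Goal.** An algorithm is *$\epsilon$-accurate* on a class of problems if, on each of them, its output $\hat z\in\mathcal Z$ satisfies $\|\hat z-z^*\|\le\epsilon R$ with probability at least $2/3$. We seek the least worst-case number of calls, with no restriction on the dimension.

## 3 The Hidden-Majority Chain

This section describes the hard instance. Its solution is supported near a long path through a sequence of binary trees. The path leaves each tree at a secret leaf, and each bit of the secret is the outcome of a vote among components that is won by a single vote. There are too many leaves to try them all, so an algorithm must count votes.

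Fix integers $K\ge2500$, $D\ge1$ and a large $M$. Set
$$T=KD,\qquad c=T^{-4},\qquad R=20\sqrt T.$$
The sets $\mathcal X$ and $\mathcal Y$ are balls of radius $14\sqrt T$ around the origin.

**The graph.** For $k\in[K]$, *stage $k$* is a complete binary tree of depth $D$. Each edge $e$ has a level $\ell\in[D]$ and a label $b(e)\in\{\pm1\}$, with sibling edges carrying opposite labels. Draw independent uniform secrets $s_k\in\{\pm1\}^D$. The leaf of stage $k$ reached by following the labels $s_k$ is its *exit*, and it is also the root of stage $k+1$. Stage $K+1$, the *tail*, is a path with $T$ edges.

A level-$\ell$ edge of stage $k\le K$ is *live* if $b(e)=s_{k,\ell}$. All tail edges are live. The live edges form vertex-disjoint paths. We write $v_0,\dots,v_{2T}$ for the one starting at the root of stage 1.

The vectors $x$ and $y$ have one coordinate for $v_0$ and $K+1$ further blocks of $M$ coordinates. Independent uniform injections $\pi_k$ assign the non-root vertices of stage $k$ to coordinates of block $k$. We identify each vertex with its coordinate.

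**The average.** Put $p_v=(x_v+y_v)/\sqrt2$ and $q_v=(x_v-y_v)/\sqrt2$. For an edge $e$ from parent $v$ to child $v'$, use the following definitions.

| | Minimization | Saddle point |
|---|---|---|
| $(\alpha_e,\beta_e)$ | $(x_v,x_{v'})$ | $(p_v,q_{v'})$ |
| $\mu_T$ | $2\cosh(1/T)-2$ | $1/T$ |
| $a_j$ | $\sinh((2T+1-j)/T)$ | $(1+1/T)^{2T-j}$ |
| $Q$ | $(1+\frac{\mu_T}2)\lVert x\rVert^2-a_{-1}x_{v_0}$ | $\frac{1+\mu_T}2(\lVert x\rVert^2-\lVert y\rVert^2)-a_{-1}q_{v_0}$ |

Let $r_e^\pm=(\alpha_e\pm\beta_e)/\sqrt2$ and $\psi_c(t)=\frac12(|t|-c)_+^2$. Define
$$g_e=\psi_c(r_e^+)-\psi_c(r_e^-),\qquad F=Q-\sum_{e\text{ live}}g_e .$$
The function $g_e$ approximates the product $\alpha_e\beta_e$ but vanishes near the origin. For $k\le K$, let
$$\Delta_{k,\ell}=\tfrac12\sum_{e\text{ in stage }k,\text{ level }\ell}b(e)\,g_e.$$
The sum of $g_e$ over the live edges of this level equals $s_{k,\ell}\Delta_{k,\ell}$ plus half the sum over all its edges.

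**The gates.** If a component displayed its votes for many stages at one point, those votes would identify it. We prevent this with gates. Define the energies
$$E_k=\sum_{e\text{ in stage }k}\big(\psi_{c/2}(r_e^+)+\psi_{c/2}(r_e^-)\big),\qquad E_{>k}=\sum_{j=k+1}^{K+1}E_j,$$
where both live and non-live edges are included. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Let $\tau_u=2^uc^2/8$, and let $U$ be the least integer with $\tau_U\ge4R^2$. For $k\in[K]$ and $u\in[U]$, put
$$W_{k,u}=\big(\chi(E_k/\tau_u)-\chi(2E_k/\tau_u)\big)\,\chi(8E_{>k}/\tau_u).$$
This gate is open only when stage $k$ has energy of order $\tau_u$ and the later stages have less.

**The components.** Let $m=\lfloor n/(3UD)\rfloor$. Fix a table $S\in\{\pm1\}^{m\times K}$ with the following property:

> **(P)** On every set of at most $B$ columns, every sign pattern occurs in at least $m2^{-B-1}$ rows.

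Form $UD$ disjoint groups of $2m+1$ components, indexed by $(u,\ell)\in[U]\times[D]$. Each member $i$ has votes $\sigma_i\in\{\pm1\}^K$. In group $(u,\ell)$, the first $2m$ members receive the rows of $S$ and their negatives. The last member receives $(s_{k,\ell})_{k\in[K]}$. Hence the group's votes on stage $k$ sum to $s_{k,\ell}$. Define
$$P=F+\sum_{k,u,\ell}s_{k,\ell}W_{k,u}\Delta_{k,\ell},\qquad f_i=P-n\sum_{k}\sigma_{i,k}W_{k,u}\Delta_{k,\ell}\quad\text{for }i\text{ in group }(u,\ell).\tag{1}$$
Components outside the groups are set equal to $P$. The average of the $f_i$ is then exactly $F$.

**Theorem 1.** *There are universal constants $c_0,C>0$ with the following property. Let $B\ge1$, $\kappa\ge1$ and $\Lambda=\log(n\kappa)$, and suppose $n\ge CB2^B\Lambda^3$. Under Assumptions 1 and 2, every $\frac1{40}$-accurate algorithm needs at least*
$$c_0\Big(n^2+\frac{n\kappa}{2^B\Lambda^5}\Big)\ \text{ calls for saddle-point problems, and }\ c_0\Big(n^2+\frac{n^{3/2}\sqrt\kappa}{2^B\Lambda^5}\Big)\ \text{ calls for minimization.}$$
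*Dimension polynomial in $n$ and $\kappa$ suffices. If $\kappa\ge Cn\Lambda^2$, the second term of each bound is a lower bound even for interpolating problems.*

The first bound also applies to variational inequalities, which include saddle-point problems.

The theorem extends to problems without strong convexity. The duality gap, or the suboptimality in the case of minimization, is at least $\frac\mu2\|\hat z-z^*\|^2$. Take $\mu=3200\gamma/R^2\le L$. Under the same condition on $n$, reaching gap $\gamma$ then needs $\tilde\Omega(nLR^2/\gamma)$ calls for convex-concave $F$ and $\tilde\Omega(n^{3/2}\sqrt{LR^2/\gamma})$ calls for convex $F$.

### 3.1 Proof Sketch of Theorem 1

The argument rests on four lemmas. Appendix A proves them and completes the proof of the theorem.

We say that $z$ *lights* a coordinate $v$ if $x_v^2+y_v^2\ge c^2/16$, with $y=0$ for minimization. A query lights $v$ if one of its points does. Each point of $\mathcal Z$ lights at most $h=16R^2/c^2=6400T^9$ coordinates. The first lemma shows that the instance is admissible and that solving it requires reaching the tail.

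**Lemma 1.** *The instance satisfies Assumption 1 with $L=C_1n$ for a universal $C_1$, and Assumption 2 with $\mu=\mu_T$. It is interpolating. A point that lights no tail vertex is at distance greater than $R/40$ from $z^*$.*

For $k\le K$, let $f_i^{(k)}$ be defined by the same formulas after deleting all edges of the stages beyond $k$. Write $H_k=(\pi_1,\dots,\pi_k,s_1,\dots,s_{k-1})$. The next two lemmas show that $s_k$ can be observed only through the votes, and that each call reveals very little about it.

**Lemma 2.** *If $z$ lights no vertex of a stage beyond $k$, then $f_i=f_i^{(k)}$ near $z$. Near any $z\in\mathcal Z$, the function $f_i^{(k)}$ is determined by $H_k$, the group of $i$, and at most one vote $\sigma_{i,j}$. The stage $j\le k$ depends only on $H_k$, $z$ and the group.*

**Lemma 3.** *Fix $H_k$ and a query. For any two values of $s_k$, the laws of the reply from $f_1^{(k)},\dots,f_n^{(k)}$ have Kullback–Leibler divergence at most $\iota=12\cdot2^B(UD)^2/n^2$.*

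Consequently, each stage is likely to delay the algorithm for about $1/\iota$ calls.

**Lemma 4.** *Let $t_0=\lfloor1/(32\iota)\rfloor\ge1$ and $N<Kt_0/4$. Suppose that*
$$2^D\ge8n^2Bh,\qquad M\ge10(N+1)(K+1)Bh\max\{2^{D+1},T\}.$$
*For any algorithm making $N$ calls, the output lights no tail vertex with probability greater than $1/2$ over the instance and the run.*

The condition number is $O(nT)$ for saddle points and $O(nT^2)$ for minimization. We can therefore take $T$ of order $\kappa/n$ or $\sqrt{\kappa/n}$, and Lemma 4 gives $\tilde\Omega(n^2T)$ calls.

## 4 Index-Free Algorithms

Both algorithms in this section use $B=2$ and sort anonymous replies into classes of equal value. The first recovers the exact size of each class. Let $\lambda=L/n$, and let $J(o)$ be the solution on $\mathcal Z$ of the variational inequality with operator $z\mapsto A(z)+\lambda(z-o)$. Algorithm 1 approximates $J(o)$ and is used inside a proximal point method.

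**Algorithm 1: Resolvent$(o,I)$**

1. Set $z=0$ and $\eta=\lambda/(8L^2)$. Perform steps 2 and 3 a total of $I$ times, then return $z$.
2. Set $a=z$ and compute $A(a)$ by exact counting (Lemma 7).
3. Repeat $8n^2$ times: query $(z,a)$ and set
$$z\leftarrow\Pi_{\mathcal Z}\big(z-\eta[A_i(z)-A_i(a)+A(a)+\lambda(z-o)]\big).$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\epsilon\in(0,1)$, and put $\Lambda_\epsilon=\log(n\kappa/\epsilon)$. There are $\epsilon$-accurate algorithms using $O((n^2+n\kappa)\Lambda_\epsilon^3)$ calls for variational inequalities and $O((n^2+n^{3/2}\sqrt\kappa)\Lambda_\epsilon^3)$ calls for minimization.*

The second algorithm needs the class sizes only up to a constant factor. Suppose $b$ calls at a point $a$ return the distinct vectors $g_1,\dots,g_r$ with empirical frequencies $\hat p_1,\dots,\hat p_r$. Define
$$G(a)=\Big\{\sum_j\omega_jg_j:\ \tfrac9{10}\hat p_j\le\omega_j\le\tfrac98\hat p_j\Big\}.$$
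Algorithm 2 modifies the forward-backward-forward method of Alacaoglu and Malitsky (2022). In place of $A(a)$, it uses the member of $G(a)$ that is least favorable to the proposed move.

**Algorithm 2: Pessimistic-Round$(a,b)$**

1. Set $z=o=a$, $p=1/b$ and $\eta=\sqrt p/(2L)$, and compute $G(a)$. Perform steps 2 to 4 a total of $t=\lceil5\sqrt b\,\kappa+b/2\rceil$ times.
2. Set $\bar z=(1-p)z+po$ and
$$w=\arg\min_{w'\in\mathcal Z}\Big\{\max_{g\in G(a)}\langle g,w'-a\rangle+\tfrac1{2\eta}\|w'-\bar z\|^2\Big\}.$$
3. Query $(w,a)$ and set $z\leftarrow w-\eta(A_i(w)-A_i(a))$.
4. With probability $p$, set $(o,a)\leftarrow(z,w)$ and recompute $G(a)$.
5. Return one of the $t$ points $w$, chosen uniformly.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose the problem is interpolating and every $A_i$ is monotone. Restarting Algorithm 2 gives an $\epsilon$-accurate algorithm using $O((n+\sqrt n\,\kappa)\Lambda_\epsilon^2)$ calls.*

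### 4.1 Proof Sketch of Theorems 2 and 3

Each algorithm halves a measure of error in expectation. The proofs are in Appendix B.

**Lemma 5.** *If step 2 is always exact, the output of Algorithm 1 satisfies $\mathbb E\|z-J(o)\|^2\le4R^22^{-I}$.*

The proximal point method needs $\tilde O(1+\kappa/n)$ resolvents, and its accelerated version for minimization needs $\tilde O(\sqrt{1+\kappa/n})$. This gives Theorem 2.

For Theorem 3, let $\Gamma(z)=\langle A(z),z-z^*\rangle$. Call $G(a)$ *valid* if it contains $A(a)$ and every $g\in G(a)$ satisfies $\langle g,a-z^*\rangle\ge\frac45\Gamma(a)$.

**Lemma 6.** *Under the hypotheses of Theorem 3, each set $G(a)$ is valid with probability at least $1-2ne^{-b/(243n)}$. If invalid sets are replaced by $\{A(a)\}$, then Algorithm 2 started at $a$ returns a point $w$ with $\mathbb E\Gamma(w)\le\Gamma(a)/2$.*

## 5 Related Work

We compare our results with three lines of work.

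**Finite sums with indices.** Woodworth and Srebro (2016) give nearly tight bounds for convex components. The indexed rates in our table are attained by Palaniappan and Bach (2016), Alacaoglu and Malitsky (2022) and Allen-Zhu (2018). Zhou and Gu (2019) and Han et al. (2024) prove corresponding lower bounds under average smoothness for structured classes of algorithms. Wu et al. (2026) use dense weak hiding to obtain tight indexed bounds for higher-order nonconvex optimization. A lower bound in an indexed model cannot exceed the indexed upper bounds, whereas Theorem 1 does.

**Finite sums without indices.** Hiding one bit in a vote won by a single component is due to Arjevani (2017). Exact counting by rounding is due to Arjevani et al. (2020), who combine it with the Catalyst scheme of Lin et al. (2015). Theorem 2 applies their approach with the inner iteration of Palaniappan and Bach (2016). Arjevani et al. (2020) assume that every component is convex, and Theorem 1 does not cover that smaller class.

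**Chain constructions.** Our average is built on the quadratic chain of Nesterov (2004) and on a bilinear chain in the spirit of Ouyang and Xu (2021). Flattening the links near the origin follows Woodworth and Srebro (2016). Random vertex names are a familiar device in query lower bounds, used for example by Childs et al. (2003). Arjevani et al. (2019) use smooth gates to confine oracle noise to the frontier of a nonconvex chain. The ingredients specific to our proof are the trees, whose secret labels act on whole levels, and the assignment of a separate group of components to each energy scale.

## 6 Conclusion

We determined, up to logarithmic factors, the complexity of finite-sum saddle-point problems, variational inequalities and convex sums of nonconvex functions when indices are hidden. In each case, the answer is the indexed rate with $n$ replaced by $n^2$. For interpolating variational inequalities, monotone components remove this loss.

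Our results do not address: *1)* individually convex or monotone components without interpolation; *2)* the sharp dependence on $B$, including $B=1$ and $B$ of order $\log n$ or larger; *3)* queries outside the feasible set; *4)* the exact logarithmic factors.

## A Proofs of Section 3

We first record two properties of the gates.

**Disjoint supports.** The gate $W_{k,u}$ vanishes outside the closed set
$$\mathcal S_{k,u}=\{z:\ \tau_u/4\le E_k(z)\le\tau_u,\ \ E_{>k}(z)\le\tau_u/8\}.$$
For fixed $u$, these sets are pairwise disjoint. Indeed, if $k<j$ and $z\in\mathcal S_{j,u}$, then $E_{>k}(z)\ge E_j(z)\ge\tau_u/4$.

**Smoothness.** There is a universal $C_0$ such that, for all $u,\ell$ and all coefficients $\theta_k\in[-1,1]$,
$$\sum_k\theta_kW_{k,u}\Delta_{k,\ell}\quad\text{is }C_0\text{-smooth}.\tag{2}$$

To prove this, note that each vertex lies in at most three edges, so
$$\sum_e\big((r_e^+)^2+(r_e^-)^2\big)=\sum_e(\alpha_e^2+\beta_e^2)\le3\|z\|^2.\tag{3}$$
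The derivatives of $\psi_c$ and $\psi_{c/2}$ are $1$-Lipschitz, both functions satisfy $(\psi')^2=2\psi$, and $\psi_c\le\psi_{c/2}$. Hence $E_k$, $E_{>k}$ and $\Delta_{k,\ell}$ are $3$-smooth, and
$$\|\nabla E_k\|^2\le6E_k,\qquad\|\nabla E_{>k}\|^2\le6E_{>k},\qquad|\Delta_{k,\ell}|\le E_k,\qquad\|\nabla\Delta_{k,\ell}\|^2\le6E_k.$$

Write $\tau=\tau_u$ and $X=(E_k,E_{>k},\Delta_{k,\ell})$. Then $W_{k,u}\Delta_{k,\ell}=\tau\Phi(X/\tau)$ for the fixed smooth function
$$\Phi(t_1,t_2,t_3)=(\chi(t_1)-\chi(2t_1))\,\chi(8t_2)\,t_3.$$
Almost everywhere, the Hessian of $W_{k,u}\Delta_{k,\ell}$ equals
$$\sum_j\partial_j\Phi\,\nabla^2X_j+\frac1\tau\sum_{j,j'}\partial_{jj'}\Phi\,\nabla X_j\nabla X_{j'}^\top.$$
On $\mathcal S_{k,u}$ we have $X/\tau\in[-1,1]^3$ and $\|\nabla X_j\|^2\le6\tau$, so this Hessian is bounded by a universal constant. Outside $\mathcal S_{k,u}$ it is zero. By disjointness, the sum in (2) obeys the same bound almost everywhere. Its gradient is locally Lipschitz, so (2) follows.

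### A.1 Proof of Lemma 1

**Assumptions 1 and 2.** Each $g_e$ is $1$-smooth as a function of $(\alpha_e,\beta_e)$.

For minimization, each vertex lies in at most two live edges. Thus $\sum_{\text{live}}g_e$ is $2$-smooth and $F$ is $\mu_T$-strongly convex.

For saddle points, the forms $p_v,q_v$ are orthonormal and each occurs in at most one live edge. Thus $\sum_{\text{live}}g_e$ is $1$-smooth, and $F$ is $\mu_T$-strongly convex in $x$ and $\mu_T$-strongly concave in $y$.

In both cases $F$ is $5$-smooth and $\mu_T\ge T^{-2}$. By (1) and (2), each $f_i$ is $(5+C_0UD+C_0n)$-smooth. Since $UD\le n$, this is at most $C_1n$.

**Location of the solution.** Define $z^\circ$ by $x_{v_j}=a_j$ for minimization, and by $p_{v_j}=a_j$, $q_{v_j}=0$ for saddle points, where $0\le j\le2T$. All other coordinates are zero.

If each $g_e$ is replaced by $\alpha_e\beta_e$, then $z^\circ$ is stationary. For minimization, this follows from
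$$(2+\mu_T)a_j=a_{j-1}+a_{j+1},\qquad a_{2T+1}=0.$$
For saddle points, it follows from $\frac12(x_v^2-y_v^2)=p_vq_v$ and $(1+\mu_T)a_j=a_{j-1}$.

Since $|\psi_c'(t)-t|\le c$, the gradients of $g_e$ and $\alpha_e\beta_e$ differ by at most $\sqrt2c$. At $z^\circ$, both gradients vanish for live edges off the path $v_0,\dots,v_{2T}$. Therefore $\|A(z^\circ)\|\le3Tc$. By strong monotonicity, the unique zero of $A$ lies within $3Tc/\mu_T\le1$ of $z^\circ$.

The numbers $a_0,\dots,a_{2T}$ are decreasing and lie in $[0,8]$, so $\|z^\circ\|\le12\sqrt T$. The zero of $A$ is thus interior to $\mathcal Z$ and equals $z^*$, and $\|z^*-z^\circ\|\le1$.

**The tail.** For $T<j\le2T$ we have $a_j\ge(2T+1-j)/T$. Hence
$$\sum_{j=T}^{2T-1}a_j^2\ \ge\ \sum_{j=T+1}^{2T}a_j^2\ \ge\ T/3.\tag{4}$$
A point that lights no tail vertex has norm at most $c\sqrt T/4\le1$ on the coordinates $v_{T+1},\dots,v_{2T}$. Since $T\ge2500$, its distance from $z^*$ is at least
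$$\sqrt{T/3}-2>\sqrt T/2=R/40.$$

**Interpolation.** Stage $k\le K$ contains $D+1$ vertices of the path. Applying (3) to that stage gives
$$E_k(z^*)\le\tfrac32\big(8\sqrt{D+1}+1\big)^2\le254D.$$
For the tail, (4) and the triangle inequality give
$$\sqrt{2E_{K+1}(z^*)}\ge\sqrt{T/3}-1-\tfrac c2\sqrt{2T}\ge\sqrt T/3.$$
Thus $E_{>k}(z^*)\ge KD/18>E_k(z^*)/2$. Every point of $\mathcal S_{k,u}$ has $E_{>k}\le E_k/2$, so all gates vanish near $z^*$. There $f_i=F$, and $A_i(z^*)=0$. ∎

### A.2 Proof of Lemma 2

If neither endpoint of $e$ is lit by $z$, then $|r_e^\pm(z)|<c/2$. Both $g_e$ and the contribution of $e$ to the energy then vanish near $z$. This proves the first claim.

For the second claim, work in the truncated graph. Its edges, labels and coordinates are determined by $H_k$. So are the functions $g_e$, $\Delta_{j,\ell}$, $W_{j,u}$ and the sets $\mathcal S_{j,u}$ for $j\le k$. The common part of the components is
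$$P^{(k)}=Q-\tfrac12\sum_eg_e-\sum_{j\le k}\sum_\ell s_{j,\ell}\Big(1-\sum_uW_{j,u}\Big)\Delta_{j,\ell}.$$

We show that the terms with $j=k$ vanish near $\mathcal Z$. In the truncated graph $E_{>k}=0$. By (3), $E_k\le\frac32R^2<\tau_U/2$ on $\mathcal Z$. The sum over $u$ therefore telescopes, and near $\mathcal Z$,
$$1-\sum_uW_{k,u}=1-\chi(E_k/\tau_U)+\chi(E_k/\tau_0)=\chi(E_k/\tau_0).$$
If this is nonzero, then $E_k<c^2/8$. Every edge of stage $k$ then has $|r_e^\pm|<c$, so $\Delta_{k,\ell}=0$.

Hence $P^{(k)}$ is determined near $\mathcal Z$ by $H_k$. For $i$ in group $(u,\ell)$, the remaining part of $f_i^{(k)}$ is $-n\sum_{j\le k}\sigma_{i,j}W_{j,u}\Delta_{j,\ell}$. The closed sets $\mathcal S_{j,u}$ are disjoint, so near $z$ only the term with $z\in\mathcal S_{j,u}$ can be nonzero, and there is at most one such term. ∎

### A.3 Proof of Lemma 3

By Lemma 2, each group has a set of at most $B$ stages, determined by $H_k$ and the query, whose votes can affect the reply. Define the *pattern* of a component as its group together with its votes on those stages. Components outside the groups share one further pattern. The reply is a function of the pattern, and this function does not depend on $s_k$.

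By (P), every pattern of a group is held by at least $m2^{-B}$ of its first $2m$ members. Changing $s_k$ changes the pattern of at most one member of each group. Thus at most $2UD$ pattern probabilities change, each by $1/n$, and each of them is at least $m2^{-B}/n$.

Using data processing, $\mathrm{KL}\le\chi^2$ and $m\ge n/(6UD)$, we obtain
$$\mathrm{KL}\le2UD\,\frac{n^{-2}}{m2^{-B}/n}\le\frac{12\cdot2^B(UD)^2}{n^2}.\qquad∎$$

### A.4 Proof of Lemma 4

Condition on the algorithm's internal randomness. Treat its output as query $N+1$, and let it repeat this query forever.

We define a simulation with a phase counter $k$, initially $1$. When a query is issued, increase $k$ for as long as the query lights the exit of stage $k$. If $k$ reaches $K+1$, stop. Otherwise answer using $f_i^{(k)}$, where $i$ is the index drawn for the same call in the real run. Until it enters phase $j$, the simulation uses neither $\pi_j$ nor $s_j$.

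**Guessing coordinates.** Call the simulation *bad* if one of its first $N+1$ queries is issued in some phase $k$ and lights a coordinate in the image of $\pi_j$ for some $j>k$.

Fix $j$ and a query number. The event that this query is issued before phase $j$, and the query itself on that event, are independent of $\pi_j$. The query lights at most $Bh$ coordinates. Each lies in the image of $\pi_j$ with probability at most $\max\{2^{D+1},T\}/M$. A union bound gives $\Pr(\text{bad})\le1/10$.

If the simulation is not bad, any of its first $N+1$ queries that is answered in phase $k$ lights no vertex of a later stage. By Lemma 2, the simulated and real answers to these queries agree.

**Length of a phase.** Call phase $k$ *short* if it starts and then ends after fewer than $t_0$ answers. Condition on the history up to its start and on $H_k$. Then $s_k$ is uniform on $\{\pm1\}^D$.

Consider the next $t_0$ queries, beginning with the pending one, when all are answered using $f^{(k)}$ regardless of what they light. The phase is short only if one of them lights the leaf $s_k$.

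Suppose first that these answers are generated with a fixed vector in place of $s_k$. The queries are then independent of $s_k$. Since $t_0\le n^2$, they light its leaf with probability at most $t_0Bh2^{-D}\le1/8$.

For each value of $s_k$, Lemma 3, the chain rule and Pinsker's inequality bound the total variation between the two experiments by $\sqrt{t_0\iota/2}\le1/8$. Each phase is therefore short with probability at most $1/4$.

**Conclusion.** Suppose phase $K+1$ is reached by query $N+1$. Since $N<Kt_0/4$, more than $3K/4$ phases are short. By Markov's inequality, this has probability at most $1/3$.

Thus, with probability at least $1-\frac13-\frac1{10}>\frac12$, the simulation is not bad and query $N+1$ is answered in a phase $k\le K$. On this event, that query is the real output and lights no tail vertex. ∎

### A.5 Proof of Theorem 1

**The term $n^2$.** This is the argument of Arjevani (2017). On $[-R/2,R/2]^2$, take
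$$f_i(x,y)=\tfrac\mu2(x^2-y^2)-\tfrac12\sigma_in\mu Rx,$$
omitting $y$ for minimization. Give each of the signs $\pm1$ to $\lfloor(n-1)/2\rfloor\ge n/4$ components. Give one more component an unknown sign $s$, and set $\sigma_i=0$ for any component that remains.

The solution has $x^*=sR/2$, so an accurate algorithm determines $s$ with probability at least $2/3$. One call has divergence at most $8/n^2$ between the two values of $s$. Pinsker's inequality then gives $N\ge n^2/36$.

If $\kappa<Cn\Lambda^2$, the second terms in the theorem are $O(n^2)$, and we are done.

**The second terms.** Assume $\kappa\ge Cn\Lambda^2$. Let $T_0=\kappa/(C_1n)$ for saddle points and $T_0=\sqrt{\kappa/(C_1n)}$ for minimization. Choose
$$D=\lceil\log_2(51200\,n^2BT_0^9)\rceil,\qquad K=\lfloor T_0/D\rfloor.$$
Then $D,U=O(\Lambda)$. For a sufficiently large universal $C$, we have $K\ge2500$, $T_0/2\le T\le T_0$ and $t_0\ge1$. Also $2^D\ge8n^2Bh$.

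A table with property (P) exists. By Lemma 8 and a union bound, a uniformly random table fails with probability at most $(2K+1)^B\exp(-m/2^{B+3})$. This is less than $1$, because $m\ge n/(6UD)$ and $n\ge CB2^B\Lambda^3$.

Take $N=\lceil Kt_0/4\rceil-1$ and the least $M$ allowed by Lemma 4. The dimension is then polynomial in $n$ and $\kappa$. Since $C_1n/\mu_T\le\kappa$, Lemma 1 shows that all instances are interpolating members of the required class, after rescaling variables and values to the given $L$ and $R$.

By Lemmas 1 and 4, an algorithm making at most $N$ calls fails with probability greater than $1/2$ on some instance. An accurate algorithm therefore needs at least
$$\frac{Kt_0}4=\Omega\Big(\frac{T_0\,n^2}{2^BU^2D^3}\Big)=\Omega\Big(\frac{T_0\,n^2}{2^B\Lambda^5}\Big)$$
calls. Substituting $T_0$ and combining with the bound $n^2/36$ proves the theorem. ∎

## B Proofs of Section 4

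### B.1 Proof of Lemma 5

Let $\hat A(z)=A(z)+\lambda(z-o)$ and $\zeta=J(o)$. The operator $\hat A$ is $\lambda$-strongly monotone and $2L$-Lipschitz, and $\zeta=\Pi_{\mathcal Z}(\zeta-\eta\hat A(\zeta))$. The direction in step 3 has mean $\hat A(z)$ and variance at most
$$L^2\|z-a\|^2\le2L^2\|z-\zeta\|^2+2L^2\|a-\zeta\|^2.$$
Projection is nonexpansive and $\eta^2L^2=\eta\lambda/8$. The next iterate $z^+$ therefore satisfies
$$\mathbb E\|z^+-\zeta\|^2\le\big(1-\tfrac54\eta\lambda\big)\|z-\zeta\|^2+\tfrac14\eta\lambda\|a-\zeta\|^2.$$
Since $\eta\lambda=1/(8n^2)$, the $8n^2$ updates multiply the expected squared distance by at most $e^{-5/4}+\frac15<\frac12$. The initial distance is at most $2R$. ∎

### B.2 Proof of Theorem 2

Let $\nu=1+\kappa/n=1+\lambda/\mu$. Suppose first that every resolvent is computed with error at most $\xi$.

**Variational inequalities.** Adding the inequalities that define $J(o)$ and $z^*$ gives
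$$(\lambda+\mu)\|J(o)-z^*\|^2\le\lambda\langle o-z^*,J(o)-z^*\rangle.$$
Hence $\|J(o)-z^*\|\le(1-1/\nu)\|o-z^*\|$. After $t$ approximate applications of $J$ starting from the origin, the error is at most $e^{-t/\nu}R+\nu\xi$. It suffices to take $t=O(\nu\Lambda_\epsilon)$ and $\xi=\epsilon R/(2\nu)$.

**Minimization.** The Moreau envelope
$$\phi(o)=\min_{z\in\mathcal Z}\big\{F(z)+\tfrac\lambda2\|z-o\|^2\big\}$$
is $\lambda$-smooth and $(\lambda/\nu)$-strongly convex. Its minimizer is $z^*$ and its gradient is $\lambda(o-J(o))$. An approximate resolvent is thus a gradient step of size $1/\lambda$ with gradient error at most $\lambda\xi$.

Apply Lemma 9 from the origin, with $\rho=1-\nu^{-1/2}$. We have $\phi(0)-\phi(z^*)\le\lambda R^2/2$ and $\sum_{j\ge0}\rho^{j/2}\le2\sqrt\nu$. Strong convexity then gives
$$\|x_t-z^*\|\le\sqrt{2\nu}\,\rho^{t/2}R+4\nu^{3/2}\xi.$$
It suffices to take $t=O(\sqrt\nu\Lambda_\epsilon)$ and $\xi=\epsilon R/(8\nu^{3/2})$.

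**Cost and failure probability.** In either case, take $I=\lceil\log_2(24tR^2/\xi^2)\rceil=O(\Lambda_\epsilon)$. Consider the process in which step 2 of Algorithm 1 is always exact. By Lemma 5 and Markov's inequality, all $t$ resolvents have error at most $\xi$ with probability at least $5/6$.

Use Lemma 7 with $\delta=1/(6tI)$. The actual process then agrees with the exact one with probability at least $5/6$. The total number of calls is $O(tn^2\Lambda_\epsilon^2)$, which gives both bounds. ∎

### B.3 Proof of Lemma 6

**Validity.** Every possible reply $g_j$ at $a$ has probability $p_j\ge1/n$. By Lemma 8, with the stated probability, $|\hat p_j-p_j|\le p_j/9$ for all $j$. On this event, the true weights $p_j$ are feasible in the definition of $G(a)$, and all feasible weights satisfy $\omega_j\ge\frac45p_j$. Monotonicity of the components and interpolation give $\langle g_j,a-z^*\rangle\ge0$. Hence $G(a)$ is valid. The singleton $\{A(a)\}$ is also valid.

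**One step.** By the optimality condition for $w$, some $g\in G(a)$ maximizes $\langle g,w-a\rangle$ and satisfies $\langle\eta g+w-\bar z,z^*-w\rangle\ge0$. Thus
$$\|w-z^*\|^2\le\|\bar z-z^*\|^2-\|w-\bar z\|^2-2\eta\langle g,w-z^*\rangle.$$
The difference of the two squared norms on the right is affine in $\bar z$. It is therefore at most
$$(1-p)\|z-z^*\|^2+p\|o-z^*\|^2-p\|w-o\|^2.$$

Since $A(a)\in G(a)$, the choice of $g$ gives $\langle g-A(a),w-a\rangle\ge0$. Validity gives $\langle g-A(a),a-z^*\rangle\ge-\frac15\Gamma(a)$. Consequently,
$$\langle g+A(w)-A(a),w-z^*\rangle\ge\Gamma(w)-\tfrac15\Gamma(a).$$
Expanding the update in step 3, we obtain
$$\mathbb E\|z^+-z^*\|^2\le(1-p)\|z-z^*\|^2+p\|o-z^*\|^2-p\|w-o\|^2+\eta^2L^2\|w-a\|^2-2\eta\Gamma(w)+\tfrac25\eta\Gamma(a).\tag{5}$$

**The potential.** Define
$$V=(1-p)\|z-z^*\|^2+\|o-z^*\|^2+\|o-a\|^2+\frac{2\eta}{5p}\Gamma(a).$$
Average over step 4, and use (5) together with $\|z^+-w\|\le\eta L\|w-a\|$. This gives
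$$\mathbb EV^+\le V-p\|w-o\|^2-p\|o-a\|^2+(1+p)\eta^2L^2\|w-a\|^2-\tfrac85\eta\Gamma(w).$$
We have $(1+p)\eta^2L^2\le p/2$ and $\|w-a\|^2\le2\|w-o\|^2+2\|o-a\|^2$. Hence $\mathbb EV^+\le V-\frac85\eta\Gamma(w)$.

Because $\Gamma(a)\ge\mu\|a-z^*\|^2$, the initial potential is at most $(\frac2\mu+\frac{2\eta}{5p})\Gamma(a)$, where $a$ is now the starting point. Summing over the $t$ steps shows that the returned point satisfies
$$\mathbb E\Gamma(w)\le\frac{\frac52\sqrt b\,\kappa+\frac b4}{t}\,\Gamma(a)\le\tfrac12\Gamma(a).\qquad∎$$

### B.4 Proof of Theorem 3

Start at the origin and run $I=\lceil\log_2(9\kappa/\epsilon^2)\rceil$ rounds of Algorithm 2, each from the output of the previous one. Take $b=\lceil C_2n\Lambda_\epsilon\rceil$ for a large universal $C_2$.

At most $I(t+1)$ sets are computed. By Lemma 6, all of them are valid with probability at least $8/9$. On that event, the run agrees with the process in which invalid sets are replaced.

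Since $\Gamma(0)\le LR^2$, the latter process has $\mathbb E\Gamma(\hat z)\le2^{-I}LR^2$. By Markov's inequality and $\Gamma(z)\ge\mu\|z-z^*\|^2$, its error exceeds $\epsilon R$ with probability at most $1/9$.

The expected number of calls is $I(b+2t)$. Stopping after $9I(b+2t)=O((n+\sqrt n\,\kappa)\Lambda_\epsilon^2)$ calls adds at most $1/9$ to the failure probability. ∎

## C Auxiliary lemmas

**Lemma 7 (Lemma 1 in Arjevani et al., 2020).** *Draw at least $2n^2\log(2n/\delta)$ independent samples from a distribution whose probabilities are multiples of $1/n$. With probability at least $1-\delta$, rounding each empirical frequency to the nearest multiple of $1/n$ recovers the distribution exactly. In particular, this many calls at $a$ recover $A(a)$.*

**Lemma 8 (Chernoff bounds).** *If $X$ is binomial with mean $\bar X$ and $0<\theta<1$, then*
$$\Pr\big(X\le(1-\theta)\bar X\big)\le e^{-\theta^2\bar X/2},\qquad\Pr\big(X\ge(1+\theta)\bar X\big)\le e^{-\theta^2\bar X/3}.$$

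**Lemma 9 (Smooth case of Proposition 4 in Schmidt et al., 2011).** *Let $\phi$ be $\lambda$-smooth and $(\lambda/\nu)$-strongly convex, with $\nu>1$ and minimum value $\phi^*$. Set $\rho=1-\nu^{-1/2}$ and $o_0=x_0$, and iterate*
$$x_t=o_{t-1}-\tfrac1\lambda\big(\nabla\phi(o_{t-1})+e_t\big),\qquad o_t=x_t+\tfrac{\sqrt\nu-1}{\sqrt\nu+1}(x_t-x_{t-1}).$$
*Then, for any errors $e_1,\dots,e_t$,*
$$\phi(x_t)-\phi^*\le\rho^t\Big(\sqrt{2(\phi(x_0)-\phi^*)}+\sqrt{2\nu/\lambda}\sum_{j=1}^t\rho^{-j/2}\|e_j\|\Big)^2.$$
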